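# A SHORT EXISTENCE PROOF FOR ROBUST STATIC HEDGES OF BARRIER OPTIONS IN STOCHASTIC VOLATILITY MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maruhn and Sachs proved, under support and smoothness assumptions on a stochastic volatility model, that the cheapest robust static super-hedges of an up-and-out call form a non-empty, convex and compact set. Their proof rests on Mizohata's unique continuation theorem. We give a short proof of the full theorem that uses no partial differential equations. Its core is an elementary estimate which shows that call prices are real analytic in the stock price wherever the volatility is positive. As in the original theorem, the model has continuous coefficients, a uniquely solvable volatility equation and correlation $|\rho|<1$, and calls expiring before the barrier option are struck at or above the barrier. The smoothness and support assumptions are replaced by one weaker condition: at a dense set of times, there is a positive probability that the option is alive and the volatility is positive.

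**Key Words.** *Static Hedging, Barrier Options, Robust Optimization, Stochastic Volatility, Analyticity.*

**AMS subject classification.** *91G20, 90C34, 60H30*

## 1. Introduction.

The seller of a barrier option can protect the position by buying standard calls at the outset and liquidating them when the barrier is reached. Giese and Maruhn [4] studied the cheapest such portfolio that covers the liability in every state of a given model. The liquidation value depends on model parameters that may have changed by the time of the hit. Maruhn and Sachs [9] therefore required the cover to hold for a whole set of parameters, which leads to a linear program with infinitely many constraints. Their main existence result [9, Theorem 3.3] states that its solution set is non-empty, convex and compact.

Short positions are unrestricted, so the difficulty is to exclude a non-zero portfolio that costs nothing and never loses. In [9] the value of such a portfolio is shown to vanish on the barrier, and then everywhere below it. Mizohata's theorem [10], applied to the pricing equation, carries this across the barrier, and a recursion over the maturities completes the proof. A related uniqueness result for local volatility was obtained by PDE methods by Bardos, Douady and Fursikov [2]. The proof in [9] is the only one known to us; the subject is developed further in the monograph [8], whose text we have not consulted.

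In this paper we replace unique continuation by a direct calculation. Given the volatility path, the log-return is normal, and its variance is very unlikely to be small. Hence its characteristic function decays exponentially, and a non-zero combination of calls with a common maturity has a non-constant analytic price. Such a price takes each value only countably often. Since the stock price has no atoms, the portfolio cannot be worth zero on an event of positive probability on which the volatility is positive. The only tools are the strong Markov property, an exponential supermartingale and Fourier inversion.

Several ingredients have precedents. The reduction to a costless portfolio, the no-arbitrage step and the idea of looking at the last maturity come from [9]. Conditioning on the volatility path goes back to Hull and White [6] and, with correlation, to Romano and Touzi [11]. A time window depending on the frequency is used to bound characteristic functions by Fournier and Printems [3]. The smallness of zero sets of analytic pricing functions is used for market completion by Davis and Obłój [5]. Alziary and Takáč [1] prove analyticity in all variables for Heston's model. We need it only in the stock price, and for this continuous coefficients suffice.

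Section 2 sets up the hedging problem. Section 3 proves the analyticity lemma and then the existence theorem, without using any result of [9].

**Notation.** We write $x^+=\max\{x,0\}$ and $x\wedge y=\min\{x,y\}$, and $\bar A$ is the closure of $A$. Expectations are taken under the pricing measure $Q$. Countable sets may be finite or empty.

## 2. Robust Static Super-Replication.

We recall the setting of [9]. All probabilistic statements refer to the model with a fixed reference parameter $p_0$.

### 2.1. The Model and the Hedge Instruments.

**Assumption 2.1.** *The bond is $B_t=B_0e^{rt}$ with $B_0,r>0$, and under $Q$*

$$dS_t=rS_t\,dt+\sigma(Y_t)S_t\,dW^1_t,\qquad dY_t=\alpha(Y_t)\,dt+\beta(Y_t)\,dW^2_t,\qquad S_0>0 .$$

*The Brownian motions $W^1,W^2$ have correlation $\rho$ with $|\rho|<1$ and generate the augmented filtration $(\mathcal F_t)$. The functions $\alpha,\beta:\mathbb R\to\mathbb R$ and $\sigma:\mathcal Y\to[0,\infty)$ are continuous, where $\mathcal Y$ is an interval. For each starting point in $\mathcal Y$ the second equation has a unique strong solution, which stays in $\mathcal Y$.*

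The last sentence spells out the "usual regularity conditions" of [9], where the solution from each starting point is used to define prices. It makes $Y$ a function of $W^2$ and $(S,Y)$ a strong Markov process [7, Chapter 5].

Write $W^1=\rho W^2+\sqrt{1-\rho^2}\,W^\perp$ with a Brownian motion $W^\perp$ independent of $W^2$, and put $V_t=\int_0^t\sigma(Y_\nu)^2d\nu$. Then $S_t=S_0e^{X_t}$, where

$$X_t=rt-\tfrac12V_t+\rho\int_0^t\sigma(Y_\nu)\,dW^2_\nu+\sqrt{1-\rho^2}\int_0^t\sigma(Y_\nu)\,dW^\perp_\nu .$$

Conditioning on the path of $W^2$ fixes the first three terms and the last integrand. Thus

$$\text{given }W^2,\quad X_t\text{ is normal with variance }(1-\rho^2)V_t. \tag{2.1}$$

Also $Ee^{X_t}\le e^{rt}$, because $e^{X_t-rt}$ is a positive local martingale. We write $X^y_t$ for $X_t$ when $Y$ starts at $y$.

The claim to be hedged is $(S_T-K)^+1_{\{\tau>T\}}$, where $0\le K<D$ and $\tau=\inf\{t\in[0,T]:S_t=D\}$, with $\inf\emptyset=\infty$.

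**Assumption 2.2.** *We have $S_0<D$. The hedge instruments are the bond and $n$ calls with strikes $K_j\ge0$ and maturities $0<T_j\le T$. The pairs $(K_j,T_j)$ are distinct, and $K_j\ge D$ whenever $T_j<T$.*

For $t\le T_j$ the price of the $j$-th call is the Borel function

$$C^j(t,s,y)=e^{-r(T_j-t)}E\big(se^{X^y_{T_j-t}}-K_j\big)^+ .$$

For a portfolio $a\in\mathbb R^{n+1}$ we put

$$v_a(t,s,y)=a_0B_t+\sum_{j:\,T_j\ge t}a_jC^j(t,s,y).$$

At $t=T$ this equals $a_0B_T+\sum_{T_j=T}a_j(s-K_j)^+$, which we denote by $v_a(T,s)$.

### 2.2. The Optimization Problem.

Let $\Theta_1\subset[0,T]\times\bar{\mathcal Y}$ and $\Theta_2\subset[0,D]$ be the supports of the measures

$$Q\big(\tau\le T,\ (\tau,Y_\tau)\in\cdot\,\big)\qquad\text{and}\qquad Q\big(\tau=\infty,\ S_T\in\cdot\,\big).$$

Let $P$ be a set of model parameters containing $p_0$. We write $v_a(t,D,y,p)$ for the value on the barrier computed with the call prices belonging to $p\in P$. For $p\ne p_0$, and for $y\in\bar{\mathcal Y}\setminus\mathcal Y$, we use only that these prices are real numbers.

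**Definition 2.3.** *A cost-optimal robust static super-replication strategy is a solution of*

$$\begin{aligned}&\min_{a\in\mathbb R^{n+1}}\ v_a(0,S_0,Y_0)\\ \text{s.t.}\quad&v_a(t,D,y,p)\ge0&&\forall\,(t,y,p)\in\Theta_1\times P,\\ &v_a(T,s)\ge(s-K)^+&&\forall\,s\in\Theta_2 .\end{aligned}\tag{2.2}$$

This is problem (3.1) of [9]. The first constraint covers a barrier hit under each admitted parameter, and the second covers the payoff when there is no hit.

## 3. Existence of Robust Hedge Portfolios.

We first study calls with a common maturity and then apply the result to problem (2.2).

### 3.1. Analyticity of Call Prices.

The following lemma takes the place of the unique continuation theorem.

**Lemma 3.1.** *Let Assumption 2.1 hold, let $0<h\le T$, and let $y\in\mathcal Y$ satisfy $\sigma(y)>0$. If $k_1,\dots,k_m\ge0$ are distinct and $d_1,\dots,d_m\in\mathbb R$ are not all zero, then*

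$$u(s)=\sum_{j=1}^m d_j\,E\big(se^{X^y_h}-k_j\big)^+$$

*is real analytic and non-constant on $(0,\infty)$. In particular, it takes each value only countably often.*

*Proof.* Start $Y$ at $y$, and put $X=X^y_h$ and $\varphi(\xi)=Ee^{i\xi X}$. We first show that $\varphi$ decays exponentially.

Choose $\varepsilon,b,c>0$ such that $|\alpha|,|\beta|\le b$ and $\sigma^2\ge c$ on $\mathcal Y\cap[y-\varepsilon,y+\varepsilon]$. Let $\eta$ be the first time at which $|Y_t-y|=\varepsilon$. For $0<\delta\le h\wedge\frac{\varepsilon}{2b}$ put

$$N=\int_0^{\eta\wedge\delta}\beta(Y_t)\,dW^2_t .$$

If $\eta\le\delta$, the drift has moved $Y$ by at most $\varepsilon/2$ up to time $\eta$, so $|N|\ge\varepsilon/2$. The exponential supermartingale gives $Ee^{\pm\lambda N}\le e^{\lambda^2b^2\delta/2}$. Markov's inequality with $\lambda=\varepsilon/(2b^2\delta)$ therefore yields

$$Q(\eta\le\delta)\le2e^{-\varepsilon^2/(8b^2\delta)}.$$

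If $\eta>\delta$, then $V_h\ge c\delta$. Using (2.1) and taking $\delta=1/|\xi|$, we obtain for all large $|\xi|$

$$|\varphi(\xi)|\le Ee^{-(1-\rho^2)\xi^2V_h/2}\le e^{-(1-\rho^2)c|\xi|/2}+2e^{-\varepsilon^2|\xi|/(8b^2)}. \tag{3.1}$$

Hence $X$ has the continuous density $f(x)=\frac1{2\pi}\int e^{-i\xi x}\varphi(\xi)\,d\xi$. For $k>0$ the function $E(se^X-k)^+$ has first derivative $\int_{\log(k/s)}^\infty e^xf(x)\,dx$ and second derivative $ks^{-2}f(\log(k/s))$. For $k=0$ it is linear in $s$. Consequently

$$s^2u''(s)=\frac1{2\pi}\int_{\mathbb R}e^{i\xi\log s}\varphi(\xi)\psi(\xi)\,d\xi,\qquad \psi(\xi)=\sum_{j:\,k_j>0}d_jk_je^{-i\xi\log k_j}. \tag{3.2}$$

Since $\psi$ is bounded, (3.1) shows that the integral is a holomorphic function of $\log s$ in a strip around the real axis. So $u''$, and with it $u$, is real analytic.

Suppose that $u$ is constant. Then $\varphi\psi\equiv0$ by (3.2) and uniqueness of the Fourier transform. As $\varphi$ is continuous and $\varphi(0)=1$, the function $\psi$ vanishes near $0$. Exponentials with distinct frequencies are linearly independent on every interval, so $d_j=0$ whenever $k_j>0$. What remains of $u$ is a single term $d_js\,Ee^X$ with $d_j\ne0$, and this is not constant. ∎

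### 3.2. The Existence Theorem.

To apply the lemma, we need the option to be alive at suitable times when the volatility is positive.

**Assumption 3.2.** *Every non-empty open interval $J\subset(0,T)$ contains a time $t$ with $Q\big(\tau>t,\ \sigma(Y_t)>0\big)>0$.*

**Theorem 3.3.** *Under Assumptions 2.1, 2.2 and 3.2, the set of solutions of problem (2.2) is non-empty, convex and compact.*

*Proof.* The feasible set is closed and convex, and it contains the bond portfolio $a^*=((D-K)/B_T,0,\dots,0)$. It suffices to show that the feasible portfolios costing no more than $a^*$ form a bounded set. The linear objective then attains its minimum on this compact convex set, and the minimizers form a compact convex subset.

Suppose instead that such portfolios $a^\ell$ satisfy $|a^\ell|\to\infty$. A subsequence of $a^\ell/|a^\ell|$ converges to a unit vector $d$. Dividing the cost bound and the constraints for $p=p_0$ by $|a^\ell|$, we find

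$$v_d(0,S_0,Y_0)\le0,\qquad v_d(\cdot,D,\cdot)\ge0\ \text{ on }\Theta_1,\qquad v_d(T,\cdot)\ge0\ \text{ on }\Theta_2 . \tag{3.3}$$

We first show that $d$ is worthless as long as the option is alive. Consider its discounted payoff

$$G=d_0B_0+\sum_{j=1}^nd_je^{-rT_j}(S_{T_j}-K_j)^+ ,$$

which is integrable, and a stopping time $\theta\le\tau\wedge T$. A call with $T_j<\theta$ pays nothing, since then $S_{T_j}<D\le K_j$. The strong Markov property, applied to the other calls, gives

$$E[G\mid\mathcal F_\theta]=e^{-r\theta}v_d(\theta,S_\theta,Y_\theta). \tag{3.4}$$

Almost surely, $(\tau,Y_\tau)\in\Theta_1$ if $\tau\le T$, and $S_T\in\Theta_2$ otherwise. So for $\theta=\tau\wedge T$ the variable (3.4) is non-negative by (3.3). Its mean is $EG=v_d(0,S_0,Y_0)\le0$. Hence $E[G\mid\mathcal F_{\tau\wedge T}]=0$. By the tower property, (3.4) also vanishes for $\theta=\tau\wedge t$, so for every $t\in[0,T]$

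$$v_d(t,S_t,Y_t)=0\quad\text{a.s. on }\{\tau>t\}. \tag{3.5}$$

Taking $t=0$ shows that the unit vector $d$ is not a pure bond position. Let $T^*$ be the largest maturity of a call with $d_j\ne0$. By Assumption 3.2 we can choose $t\in(0,T^*)$ such that $[t,T^*)$ contains no maturity and

$$Q\big(\tau>t,\ \sigma(Y_t)>0\big)>0 . \tag{3.6}$$

For this $t$ we have $v_d(t,s,y)=d_0B_t+\sum_{T_j=T^*}d_jC^j(t,s,y)$. By Lemma 3.1, the set $Z(y)=\{s>0:v_d(t,s,y)=0\}$ is countable whenever $\sigma(y)>0$.

Now condition on $W^2$. This fixes $Y_t$, and hence $Z(Y_t)$. If $\sigma(Y_t)>0$, then $V_t>0$ by continuity, so by (2.1) the conditional law of $S_t$ has no atoms. Therefore

$$Q\big(v_d(t,S_t,Y_t)=0,\ \sigma(Y_t)>0\big)=0 ,$$

which contradicts (3.5) and (3.6). ∎

It remains to recover the theorem of Maruhn and Sachs. Besides the model and the calls of Section 2, with $P$ compact, they assume that:

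- $\Theta_1=[0,T]\times\bar{\mathcal Y}$ and $\Theta_2=[0,D]$;
- on some (non-empty) open subset of $\mathcal Y$, the coefficients are infinitely differentiable and $\sigma,\beta\ne0$;
- $(S_t,Y_t)$ has full support for $t>0$;
- the pricing functions are of class $C^{1,2}$ and continuous on the barrier.

The inequality $S_0<D$ is implicit in their hypothesis $\Theta_2=[0,D]$, since otherwise a path that avoids the barrier ends above it. Of the rest of this list, we need only the form of $\Theta_1$ and one point where $\sigma$ is positive.

**Corollary 3.4.** *Let Assumptions 2.1 and 2.2 hold. If $\Theta_1=[0,T]\times\bar{\mathcal Y}$ and $\sigma$ is not identically zero, then the set of solutions of (2.2) is non-empty, convex and compact. In particular, [9, Theorem 3.3] holds.*

*Proof.* Let $J\subset(0,T)$ be a non-empty open interval. The set $\{\sigma>0\}$ is non-empty and open in $\mathcal Y$. By the definition of the support $\Theta_1$, the event $\{\tau\in J,\ \sigma(Y_\tau)>0\}$ has positive probability. On this event, continuity of paths gives a rational $t\in J$ with $t<\tau$ and $\sigma(Y_t)>0$. One of the countably many rationals must do so with positive probability. Thus Assumption 3.2 holds, and Theorem 3.3 applies. ∎

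## 4. Conclusions.

The existence theorem for robust static hedges follows from one martingale identity, (3.4), and one estimate, (3.1). The proof needs neither the pricing equation nor a continuation theorem for it. It also avoids the passage from almost sure equalities to pointwise ones and the recursion over maturities.

The hypotheses are weaker as a result. The coefficients need only be continuous, no regularity of prices is assumed, and $\beta$ may vanish. For example, Assumption 3.2 holds whenever $\sigma>0$ on $\mathcal Y$ and $Q(\tau=\infty)>0$, so Theorem 3.3 also covers the Black–Scholes model. The argument does depend on two features of the model in [9]: the coefficients do not involve the stock price, and $|\rho|<1$. We make no claim for models without them.
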